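# Global Optimality in k-means Clustering with Multiplicities: the Exponent dk Is Asymptotically Tight under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a dataset in $\mathbb{R}^d$ with $n$ distinct observations, each possibly repeated. Once duplicates are merged, a globally optimal $k$-means clustering can be found in $\mathcal{O}(n^{dk+1})$ operations by enumerating Voronoi partitions. We prove that, under the Strong Exponential Time Hypothesis, this exponent is asymptotically the true one. For every $\varepsilon>0$ and all sufficiently large fixed $d$ and $k$, no exact algorithm runs in time $\mathcal{O}(n^{(1-\varepsilon)dk})$. This remains so if we allow an extra factor that is a polynomial, of degree fixed in advance, in the full size of the dataset. Under the nondeterministic version of the hypothesis, the same bound holds for checking a proof of optimality. The argument needs repeated observations (equivalently, weights), and does not give the bound for datasets without them.

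## 1 Introduction

Let $S$ be a dataset of $U$ observations in $\mathbb{Z}^d$, of which $n$ are distinct. The $k$-means problem asks for centroids $q_1,\dots,q_k$, anywhere in $\mathbb{R}^d$, that minimize

$$\sum_{p\in S}\min_j\|p-q_j\|^2 ,$$

where observations count with their multiplicities. The decision version asks whether the minimum is at most a given rational threshold. We write $\lambda$ for the largest bit length of a number in the input.

The problem is NP-hard already for $k=2$ [1] and for $d=2$ [14]. When both parameters are fixed, Inaba, Katoh and Imai [12] solve it in $\mathcal{O}(n^{dk+1})$ operations by listing the Voronoi partitions of the distinct observations. Gómez, Tîrnăucă, Balcázar, Montaña and Castillo Villar [8] revisit this method in order to compute reference optima for benchmark datasets. They describe a clustering through the binary splits between its pairs of clusters, and give refined exponents such as $(d+1)(k-1)$. These refinements keep the leading term $dk$. The question behind them is whether enumeration can be avoided. An exponent such as $dk/2$, or even $0.99\,dk$, would show that it can.

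In the plane, time $n^{o(k)}$ is possible [7]; that paper also contains hardness results for higher dimension. Cohen-Addad, de Mesmay, Rotenberg and Roytman [5] exclude time $n^{o(k)}$ in dimension four, under the Exponential Time Hypothesis, when the centroids must come from a given list. For unrestricted centroids, Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [6] use a new hypothesis on expanders to argue that enumeration is optimal for small $k$. Karthik and Minzer [13] ask whether time $n^{o(dk)}$ is possible. Under a hypothesis called Almost ETH, they obtain exponents close to $k^{1-\alpha}d^{(1+\alpha)/2}$, for $0\le\alpha\le1$, in ranges where $d$ grows with $n$. We know of no published lower bound that identifies the leading term of the exponent.

We identify it for datasets with multiplicities. Assume the Strong Exponential Time Hypothesis (SETH), and fix any $\varepsilon>0$ and $c\ge1$. We show that, for all sufficiently large fixed $d$ and $k$, the problem cannot be solved in time

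$$\mathcal{O}\big((U\lambda)^c\,n^{(1-\varepsilon)dk}\big).$$

No relation between $d$ and $k$ is required. Thus the best exponent of $n$ is $(1-o(1))\,dk$ as both parameters grow. The restriction to keep in mind is that $n$ counts *distinct* observations. In our instances $U$ is a large power of $n$, although a small power of $n^{dk}$.

A reduction with this constant can waste almost nothing: nearly every coordinate of nearly every centroid must hold nearly $\log n$ independent bits. The difficulty is to test clauses that involve many centroids, when a binary split sees only two. We use the fact that computing a mean involves a *division* by the weight of the cluster. A few auxiliary clusters collect small amounts of weight from the others. Finite differences of the resulting fractions then produce polynomials of any fixed degree, with either sign.

Several ingredients come from earlier work. The view of a clustering as a system of binary splits is taken from [8]. Placing centroids on a curve in $\mathbb{R}^4$ so that all Voronoi cells are adjacent follows [5]. Packing Boolean inner products into a few integer products by Chinese remaindering is due to Williams [17] and Chen [4]. As we recall it, Saha, Xu and Ye [15] used number fields to make the number of products constant. We prove the version we need in Section 2.3 and claim no novelty for it.

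## 2 Preliminaries

### 2.1 Moments and Gain

We work with lists of rational points $p$ with positive rational weights $w(p)$. Clearing the denominators of the weights and repeating each point accordingly gives an ordinary dataset, and only rescales the optimum.

The *moment* of a point is the vector $(w(p),\,w(p)p)\in\mathbb{Q}^{1+d}$. The moment $(w_u,\sigma_u)$ of a cluster $u$ is the sum of the moments of its points. The squared error of a partition is

$$f=\sum_p w(p)\|p\|^2-\Gamma,\qquad \Gamma=\sum_u\frac{\|\sigma_u\|^2}{w_u}.\tag{1}$$

We call $\Gamma$ the *gain*. The $k$-means problem is to maximize the gain over partitions into at most $k$ clusters.

To *change the moment* of a point means to replace its position and weight by those having the new moment. Partitions of the list keep their meaning under such changes.

**Lemma 1.** *Suppose that all weights are at least $1/2$ and all points have norm at most $X\ge1$. Change the moments by vectors whose norms add up to $\Delta\le1/4$. Then the new points have norm at most $3X$, and the gain of each partition changes by at most $15X^2\Delta$.*

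*Proof.* Move linearly from the old moments to the new ones. Each weight keeps at least half of its value, so every point, and hence every centroid $q$, has norm at most $2X+1\le3X$. The gradient of $\|\sigma\|^2/w$ with respect to $(w,\sigma)$ is $(-\|q\|^2,2q)$, whose norm is at most $15X^2$. □

### 2.2 Satisfiability

SETH [10] states that for every $\varepsilon>0$ there is an $s$ such that satisfiability of $s$-CNF formulas with $N$ variables cannot be decided in time $\mathcal{O}(2^{(1-\varepsilon)N})$.

**Proposition 1 ([11]).** *For every $s$ and $\delta>0$ there is a $c_0$ with the following property. In time $2^{\delta N}N^{\mathcal{O}(1)}$, an $s$-CNF formula with $N$ variables can be written as a disjunction of at most $2^{\delta N}$ $s$-CNF formulas on the same variables, each with at most $c_0N$ clauses.*

### 2.3 Packing Words into Integers

Fix integers $s,D\ge2$. An *array* is a family $y=(y^{ij})_{i\le D,\,j\le s}$ of words in $\{0,1\}^\ell$. For a map $\varphi:\{0,1\}^\ell\to\{0,\dots,H\}$, put

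$$\operatorname{cnt}(y)=\sum_{t=1}^{\ell}\sum_{i=1}^D\prod_{j=1}^s y^{ij}_t,\qquad \operatorname{val}(y)=\sum_{i=1}^D\prod_{j=1}^s\varphi(y^{ij}).$$

We call $\varphi$ a *packing of length $\ell$ and height $H$* if the integer $\operatorname{val}(y)$ determines whether $\operatorname{cnt}(y)=0$. We need two classical facts.

**Proposition 2 (see [16, 9]).** *There is a constant $\rho$ such that, for every $j\ge1$, some number field of degree $2^j$ has root discriminant at most $\rho$ and has the prime $2$ completely split.*

This follows from the Golod–Shafarevich theorem with prescribed splitting. Take an imaginary quadratic field in which $2$ splits and sufficiently many primes ramify. Its maximal unramified $2$-extension in which the primes above $2$ split completely is infinite, and the finite subextensions are the required fields.

**Proposition 3 ([2]).** *For a Euclidean lattice of rank $\ell'$, the covering radius times the length of a shortest nonzero dual vector is at most $\ell'$.*

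**Lemma 2.** *There is an absolute integer constant $C$ such that, for every $\ell\ge1$, there is a packing of length $\ell$ and height $D^{Cs\ell}$.*

*Proof.* Take a field from Proposition 2 of degree $\ell'\in[\ell,2\ell]$. Let $\mathfrak O$ be its ring of integers and $\mathfrak p_1,\dots,\mathfrak p_{\ell'}$ the primes above $2$. Complete splitting gives $\mathfrak O/\mathfrak p_t^a=\mathbb{Z}/2^a$ for all $a$.

Put $\|\alpha\|^2=\sum_\iota|\iota(\alpha)|^2$, summing over all complex embeddings. The dual lattice of $\mathfrak O$ is the conjugate of the inverse different. Nonzero elements of the inverse different have absolute field norm at least $\rho^{-\ell'}$, and so length at least $\sqrt{\ell'}/\rho$ by the AM–GM inequality. By Proposition 3, the covering radius of $\mathfrak O$ is at most $\rho\sqrt{\ell'}$.

Choose $a$ with $D<2^a\le2D$. For each word $z$ choose $\alpha(z)\in\mathfrak O$ with $\alpha(z)\equiv z_t \pmod{\mathfrak p_t^a}$ for $t\le\ell$. After reducing modulo $2^a\mathfrak O$, we have $\|\alpha(z)\|^2\le4D^2\rho^2\ell'$. Let $A(y)=\sum_i\prod_j\alpha(y^{ij})$. Modulo $\mathfrak p_t^a$ this equals $\sum_i\prod_jy_t^{ij}$, which lies in $[0,D]$. Hence $A(y)$ determines $\operatorname{cnt}(y)$.

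A difference $A(y)-A(y')$ is a signed sum of $2D$ products. Subadditivity of $x^{2/s}$, followed by AM–GM within each product, gives

$$\sum_\iota|\iota(A(y)-A(y'))|^{2/s}\le8D^3\rho^2\ell' .$$

By AM–GM again, the absolute field norm of the difference is at most $(8D^3\rho^2)^{s\ell}$. Let $2^b$ be the least power of two above this bound. Define $\varphi(z)\in[0,2^b)$ as the residue of $\alpha(z)$ modulo $\mathfrak p_1^b$.

If $\operatorname{val}(y)=\operatorname{val}(y')$, then $A(y)-A(y')\in\mathfrak p_1^b$. Its norm is therefore divisible by $2^b$, which forces $A(y)=A(y')$. □

**Lemma 3.** *Let $\varphi$ be a packing of length $\ell$ and height $H\ge\max(D,2^\ell)$, and let $G\le2^\ell$. There are integers $e_l\ge0$ such that $\varphi'(z_1\cdots z_G)=\sum_le_l\varphi(z_l)$ is a packing of length $G\ell$ and height $H^{(3s+5)G}$.*

*Proof.* Take the first $G$ primes above $DH^s$. By Chebyshev's bounds they are at most $(DH^s)^3$. Let $e_l$ be the least nonnegative integer that is $1$ modulo the $l$-th prime and $0$ modulo the others. The new value of an array, reduced modulo the $l$-th prime, is exactly the old value of its $l$-th slice. Finally, $\varphi'\le GH(DH^s)^{3G}\le H^{(3s+5)G}$. □

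## 3 Global Optimum Clustering

This section proves the following reduction, which needs no complexity hypothesis.

**Theorem 1.** *For every $s\ge2$ and rational $0<\delta\le1/8$ there is a $k_0$ such that the following holds for all fixed $d,k\ge k_0$. Given an $s$-CNF formula with $N$ variables, one can deterministically construct, in time $\mathcal{O}(2^{5\delta N})$, a list of $\mathcal{O}(2^{3\delta N})$ instances of the $k$-means decision problem in $\mathbb{Z}^d$, with repeated observations allowed. Each instance satisfies*

$$n^{dk}=\mathcal{O}(2^{(1+10\delta)N}),\qquad U=\mathcal{O}(2^{\delta N}),\qquad\lambda=\mathcal{O}(N),$$

*and the formula is satisfiable if and only if some instance is positive.*

We first replace the formula by a sum of constantly many powers. Next we build a dataset whose best partitions encode assignments, and make their gains exactly equal. We then perturb it so that the gain evaluates the sum of powers.

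### 3.1 Reducing Satisfiability to Sums of Powers

Divide the $N$ variables into $T$ *blocks* of size at most $\lceil N/T\rceil$. A function of the assignment is *additive* if it is a sum of $T$ integer-valued functions, each depending on one block. It is given by the tables of these summands. From now on $e=2s$.

**Lemma 4.** *For all $s\ge2$, $c_0$ and $\eta>0$ there is an $R$ such that the following holds for every fixed $T$. From an $s$-CNF formula with at most $c_0N$ clauses one can compute, in time $2^{\eta N+N/T+o(N)}$, a list of $\mathcal{O}(2^{\eta N})$ expressions*

$$P=\sum_{i=1}^R\varsigma_iY_i^{\,e},\qquad\varsigma_i\in\{-1,+1\},\tag{2}$$

*where the $Y_i$ are additive with summands of magnitude $\mathcal{O}(2^{\eta N})$. Each $P$ is nonnegative on all assignments, and the formula is satisfiable if and only if some $P$ has a zero.*

*Proof.* Let $D$ be a constant, chosen below, and let $\ell_0=\lceil\log_2\log_2N\rceil$. Exhaustive search finds a packing $\varphi_0$ of length $\ell_0$ as in Lemma 2 in time $2^{\mathcal{O}(\ell_02^{\ell_0})}=2^{o(N)}$.

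Lemma 3 gives a packing of length $\ell_1=\ell_02^{\ell_0}$. Since $2^{\ell_1}$ is superpolynomial in $N$, a second application gives a packing $\varphi$ of any length $\ell=\mathcal{O}(N)$ divisible by $\ell_1$. Its height is $H=D^{Cs(3s+5)^2\ell}$. We can construct $\varphi$, and decode any value by reducing it modulo the primes of the two stages, in time $2^{o(N)}$.

Repeat literals so that each clause has exactly $s$. The *type* of a clause is the sequence of blocks of its literals. Group the clauses into batches of $\ell_0$ clauses of the same type. Arrange the batches in $D$ rows of $\ell\le c_0N/D+o(N)$ clauses each. This needs only $o(N)$ dummy clauses, whose literals we regard as true.

For an assignment $x$, let $y^{ij}_t(x)=1$ when the $j$-th literal of the $t$-th clause of row $i$ is false. Then $\operatorname{cnt}(y(x))$ counts the violated clauses. Each $\varphi(y^{ij}(x))$ is additive, being an integer combination of values of $\varphi_0$ that each depend on one block.

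Since $(\log D)/D\to0$, we can choose $D$, independently of $T$, so that $DH^s=\mathcal{O}(2^{\eta N})$. List the integers $\zeta\in[0,DH^s]$ that decode to "$\operatorname{cnt}=0$". Then $x$ satisfies the formula exactly when $\operatorname{val}(y(x))$ is on the list.

For each listed $\zeta$ put $P=2^ee!\,(\operatorname{val}(y(x))-\zeta)^2$. Constants are additive, so the square is a sum of $(D+1)^2$ products of $e$ additive functions. The identity

$$2^ee!\prod_{j=1}^eX_j=\sum_{o\in\{\pm1\}^e}o_1\cdots o_e\,\Big(\sum_jo_jX_j\Big)^e$$

gives (2) with $R=2^e(D+1)^2$. □

### 3.2 A Dataset Made of Binary Splits

Fix positive integers $m,h,r,J$, an integer $g\ge2$ and a positive multiple $k'$ of $g$. Put $d=m+4$ and $k=k'+h$. Of the $k$ cluster indices, $k'$ are called *carriers* and are divided into *groups* of size $g$. The other $h$ are called *hubs*. An *edge* joins any two carriers in the same group, and any carrier to any hub. Each edge is written $uv$ in a fixed order, with a hub always second.

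Let $V$ be a large integer and let $\pi_1,\dots,\pi_{3r}$ be distinct primes in $(V,2V]$. Put

$$Q=\pi_1\cdots\pi_r,\quad M=(2V)^J,\quad B=mgMQ,\quad\mathcal A=\{-M,\dots,M\}^m\setminus\{0\}.$$

By symmetry, $\sum_{a\in\mathcal A}aa^{\mathsf T}=\mu I$ for an integer $\mu$. The dataset will have

$$n=k+4B|\mathcal A|\cdot(\text{number of edges})=\mathcal{O}(M^{m+1}Q)$$

points. Let $Z\ge nM$ be an integer, so that $\mu\le Z$, and put

$$L=Z^2,\qquad W=Z^{20},\qquad\Lambda=(g+h)\mu,\qquad\beta=2\Lambda L^2/W=\mathcal{O}(Z^{-15}).$$

Implied constants depend only on the fixed parameters. All statements are for sufficiently large $V$.

Write $\mathbb{R}^d=E\oplus F$, with $E=\mathbb{R}^4$ and $F=\mathbb{R}^m$. Let $c(\vartheta)=(\cos\vartheta,\sin\vartheta,\cos2\vartheta,\sin2\vartheta)\in E$. Choose $k$ distinct angles $\vartheta_u\in[0,2\pi)$ with rational sine and cosine, and put $c_u=c(\vartheta_u)$. Define the rational vector $z_{uv}\in E$ by

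$$(1-\cos(\vartheta-\vartheta_u))(1-\cos(\vartheta-\vartheta_v))=\text{const}-z_{uv}\cdot c(\vartheta).$$

All the $c_u$ have the same norm. Hence $z_{uv}$ is equidistant from $c_u$ and $c_v$, and strictly farther from the other $k-2$ points. Put $\nu_{uv}=(c_v-c_u)/\|c_v-c_u\|^2$.

The dataset consists of:

- an *anchor* at each $c_u$, of weight $W$ for a carrier and $W^2$ for a hub;
- for each edge $uv$, each $a\in\mathcal A\subset F$ and each $b\in\mathbb{Z}+\frac12$ with $|b|<B$, two points of weight one,
$$p^{\pm}(uv,a,b)=z_{uv}\pm(\beta b\,\nu_{uv}+La).$$

A *state* is a family $t=(t_u)$ of vectors in $\mathbb{Z}^m$ such that:

- $t_u=0$ for every hub;
- the vectors of each group add up to zero;
- $|a\cdot(t_u-t_v)|\le B$ for all edges $uv$ and all $a\in\mathcal A$.

We identify a state with the following partition. Anchor $u$ goes to cluster $u$. If $b<a\cdot(t_u-t_v)$, then $p^+(uv,a,b)$ goes to $u$ and $p^-(uv,a,b)$ goes to $v$. Otherwise the two are exchanged.

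**Lemma 5.** *There is a number $\Gamma_*$ for which the following hold.*

*(a) In a state, the cluster weights do not depend on $t$, and all hubs have the same weight. The $F$-part of $\sigma_u$ is $2L\Lambda t_u$. Its $E$-part is a fixed vector plus $\beta\mu\sum_v\|t_u-t_v\|^2\nu_{uv}$, summed over the neighbours $v$ of $u$.*

*(b) Every state has gain $\Gamma_*+\mathcal{O}(Z^{-32})$.*

*(c) Every other partition has gain at most $\Gamma_*-Z^{-16}/2$.*

*Proof.* All points have norm $\mathcal{O}(Z^3)$, so a state has squared error $\mathcal{O}(Z^7)$. A partition with two anchors in one cluster has error $\Omega(W)$. We may therefore name the clusters after their anchors. With $R_u=\sigma_u-w_uc_u$, we have

$$f=\sum_u\sum_{p\in u}w(p)\|p-c_u\|^2-\sum_u\frac{\|R_u\|^2}{w_u}.\tag{3}$$

The two parts of $R_u$ satisfy $\|R_u^E\|=\mathcal{O}(Z)$ and $\|R_u^F\|=\mathcal{O}(Z^3)$, so the second sum is $\mathcal{O}(Z^{-14})$. Also,

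$$\|p^\pm-c_u\|^2-\|p^\pm-c_v\|^2=\pm2\beta b .$$

Thus the choices between $u$ and $v$ affect the first sum by $\mathcal{O}(Z^{-13})$ in total. Sending a point of the edge $uv$ to a third cluster costs $\Omega(1)$. Such partitions satisfy (c), and we exclude them from now on.

Give the point $p^\pm$ the label $y=\pm1$ if it lies in $u$, and $y=\mp1$ if it lies in $v$. Its term in the first sum of (3) is a constant plus $\beta by$. For the $4B$ points with given $uv$ and $a$, put $j=j_{uv,a}=\frac14\sum y$. Then $j\in\frac12\mathbb{Z}$ and $|j|\le B$. Define $\Delta_{uv,a}$ by

$$\sum by=4j^2+\sum(b-j)y=2j^2-2B^2+\Delta_{uv,a}.\tag{4}$$

Over these points, $\sum|b-j|$ equals $2B^2+2j^2$ when $j$ is an integer, and $2B^2+2j^2-\frac12$ otherwise. Hence $\Delta_{uv,a}=0$ if $j$ is an integer and $y=+1$ exactly when $b<j$. In all other cases $\Delta_{uv,a}\ge\frac12$.

The same points contribute $2Lja$ to $R_u^F$ and $-2Lja$ to $R_v^F$. Let $\boldsymbol j$ be the vector of all the $j_{uv,a}$, and write $j_{vu,a}=-j_{uv,a}$. For a carrier $u$, put $(\Phi\boldsymbol j)_u=\sum_{v,a}j_{uv,a}\,a$. Carriers have weight $W+\mathcal{O}(Z)$ and hubs have weight at least $W^2$. So (3) becomes

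$$f=\text{const}+\frac{4L^2}{W}\Big[\Lambda\|\boldsymbol j\|^2-\|\Phi\boldsymbol j\|^2+\frac\Lambda2\sum\Delta_{uv,a}\Big]-\sum_u\frac{\|R_u^E\|^2}{w_u}+\mathcal{O}(Z^{-33}).\tag{5}$$

The adjoint of $\Phi$ is $(\Phi^*t)_{uv,a}=a\cdot(t_u-t_v)$, where $t_v=0$ for hubs. Therefore

$$(\Phi\Phi^*t)_u=\Lambda t_u-\mu\sum_{v\text{ in the group of }u}t_v .$$

The largest eigenvalue of $\Phi\Phi^*$ is $\Lambda$, and its eigenspace consists of the families with zero group sums. Thus $\|\Phi\boldsymbol j\|^2\le\Lambda\|\boldsymbol j\|^2$, with equality exactly when $\boldsymbol j=\Phi^*t$ for such a family $t$.

If moreover all the $\Delta_{uv,a}$ vanish, then $t$ is integral, as one sees by taking $v$ to be a hub and $a$ a unit vector. So the bracket in (5) is zero exactly for the states. Otherwise it is at least $\frac14$, because $\Lambda\|\boldsymbol j\|^2-\|\Phi\boldsymbol j\|^2\in\frac14\mathbb{Z}$. Since $L^2/W=Z^{-16}$ and the last sum in (5) is $\mathcal{O}(Z^{-18})$, this proves (c), with $\Gamma_*$ the gain of the zero state.

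In a state, each pair $p^\pm$ gives one point to each end of its edge, so the weights are as claimed. The $F$-part of $\sigma_u$ is $2L(\Phi\Phi^*t)_u=2L\Lambda t_u$ for a carrier, and $-2L\mu\sum_vt_v=0$ for a hub. By (4), the points with given $uv$ and $a$ contribute $2Bz_{uv}+\beta(j^2-B^2)\nu_{uv}$ to the $E$-part of $\sigma_u$, and symmetrically for $v$. Summing over $a$ proves (a).

The variable part of $R_u^E$ has norm $\mathcal{O}(\beta|\mathcal A|B^2)=\mathcal{O}(Z^{-13})$. Hence the last sum in (5) varies by $\mathcal{O}(Z\cdot Z^{-13}/W)=\mathcal{O}(Z^{-32})$ among the states. This proves (b). □

### 3.3 Transfers across a Binary Split

Call a function on $\mathbb{Z}^m$ *short* if it depends only on its argument modulo some $M'\le M$. Each binary split can be programmed with any short function.

**Lemma 6.** *Let $uv$ be an edge and let $\psi:\mathbb{Z}^m\to\mathbb{Q}^{1+d}$ be short, with $\|\psi\|\le\xi$. One can change the moments of the points, by vectors of total norm $\mathcal{O}(Z\xi)$, with the following effect in every state $t$. The moment of $u$ increases by $\psi(t_u-t_v)$, that of $v$ decreases by the same vector, and the others do not change.*

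*Proof.* Let $M'$ be the modulus. Let $C_{M'}(x)=\sum_l\exp(2\pi\mathrm{i}\,lx/M')$, summed over the units $l$ modulo $M'$. This Ramanujan sum is an integer of absolute value at most $C_{M'}(0)$. For $a\in\{1,\dots,M'\}^m\subset\mathcal A$, define

$$\psi_a(x)=\frac1{M'^{\,m}\,C_{M'}(0)}\sum_{z\bmod M'}\psi(z)\,C_{M'}(x-a\cdot z).\tag{6}$$

Then $\|\psi_a\|\le\xi$, and orthogonality of characters gives $\psi(z)=\sum_a\psi_a(a\cdot z)$.

Add $\psi_a(b+\frac12)-\psi_a(b-\frac12)$ to the moment of $p^+(uv,a,b)$. Put $j=a\cdot(t_u-t_v)$. By telescoping, $u$ receives $\psi_a(j)-\psi_a(-B)$ and $v$ receives $\psi_a(B)-\psi_a(j)$. Finally, add $\psi_a(-B)$ to the moment of anchor $u$, and $-\psi_a(B)$ to that of anchor $v$. Doing this for every $a$ gives the claim. □

We call this operation a *transfer*. Transfers can be superposed. By Lemma 1, a constant number of transfers of size $\mathcal{O}(\xi)$, with $\xi=o(1/Z)$, changes the gain of any partition by $\mathcal{O}(Z^7\xi)$.

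The error in Lemma 5(b) is much larger than the signal we intend to use, so it must be removed. The *profile* of a state is the list of numbers $\|t_u-t_v\|^2$ over the edges inside groups. Fix the profile $(G_{uv})$ of some state, and call the states with this profile *good*. Put $\tau=Z^{-24}$.

**Lemma 7.** *The dataset can be modified, without changing any weight, so that all good states have exactly the same gain $\Gamma_0$ and all other partitions have gain at most $\Gamma_0-\tau$. Moreover, each hub $v$ has the same moment in all good states, with $\sigma_v\in E$.*

*Proof.* Within a group, $\sum_v\|t_u-t_v\|^2=g\|t_u\|^2+\sum_v\|t_v\|^2$. Summing over $u$ shows that the profile determines $\sum_v\|t_v\|^2$, and hence every $\|t_u\|^2$. By Lemma 5(a), it therefore determines every $\|\sigma_u\|^2$ and every hub moment. So the good states already have equal gain, and the claim on hubs holds for them.

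For an edge $uv$ inside a group, let $\chi_{uv}(z)$ count the primes among $\pi_1,\dots,\pi_{3r}$ that do not divide $\|z\|^2-G_{uv}$. This is a sum of $3r$ short functions. In a state we have $\|t_u-t_v\|_\infty\le B/M=\mathcal{O}(Q)$, whereas the product of the primes is $\Omega(Q^3)$. So all the $\chi_{uv}(t_u-t_v)$ vanish exactly for the good states.

Apply the transfers $(0,\tau\chi_{uv}\nu_{uv})$. They leave the cluster moments of good states unchanged. In any state the centroid of $u$ is $c_u+o(1)$, and $(c_u-c_v)\cdot\nu_{uv}=-1$. By (1), the gain of a state changes by $-2\tau\sum\chi_{uv}+o(\tau)$. For a state that is not good, this loss exceeds the error in Lemma 5(b) by more than $\tau$. For all remaining partitions the gain changes by $\mathcal{O}(Z^{-17})$, and Lemma 5(c) applies. □

### 3.4 Evaluating Powers with Cluster Weights

In each group, call all carriers but one *free*. There are $k''=k'(1-1/g)$ free carriers. Take $T=k''r$ blocks of variables, indexed by pairs $(u,i)$ with $u$ free and $i\le r$. Suppose that each block has at most $m\log_2V$ variables.

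Fix a surjection from $(\mathbb{Z}/\pi_i)^m$ onto the assignments of block $(u,i)$. A state $t$ then encodes an assignment $x(t)$ through the residues $t_u\bmod\pi_i$. Every choice of the free vectors in $\{0,\dots,Q-1\}^m$ extends to a state, by the choice of $B$. We call these states *basic*. By the Chinese remainder theorem, every assignment is encoded by a basic state.

The powers in (2) will come from the partial fraction identity

$$\sum_{l=0}^e\frac{(-1)^l\binom el}{1+lx}=\frac{e!\,x^e}{(1+x)(1+2x)\cdots(1+ex)} .\tag{7}$$

The terms of the gain (1) are nonnegative, whereas (7) needs both signs. We get around this by making the numerators follow the denominators.

**Lemma 8.** *Let $P$ be as in (2), with summands of magnitude $\mathcal{O}(Z)$. Suppose that $J=4e+2$ and $h\ge4Re\lceil k'/m\rceil$. Put $\kappa=Z^{-(81+e)}$ and $\theta=\kappa^4$. The dataset of Lemma 7 can be modified by transfers so that its maximum gain is*

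$$\Gamma_1-e!\,\theta^{e+1}\Big(\min_{t\text{ good}}P(x(t))+o(1)\Big),$$

*for an explicit rational number $\Gamma_1$.*

*Proof.* A *bank* is a set of $2\lceil k'/m\rceil$ hubs, arranged in pairs. In each bank, give every carrier its own *slot*, consisting of one pair and one coordinate direction of $F$. There are enough hubs for $2Re$ disjoint banks. For each $i\le R$ and $1\le l\le e$ we use two banks, with respective data

$$(X,A)=\Big(l\theta Y_i,\ -\varsigma_i\theta(-1)^l\tbinom el\Big)\qquad\text{and}\qquad(X,A)=(-l\theta Y_i,\ 0).$$

Consider one bank. Write $X=\sum_uX_u(t_u)$ over the carriers, where $X_u$ collects the summands of the blocks of $u$ and is zero if $u$ is not free. Let $w=\Theta(Z^{40})$ be the common weight of the hubs. Let $K=\mathcal{O}(Z^{80})$ be the sum of $\|\sigma_v\|^2$ over the bank in a good state, and put $K'=K+2k'\kappa^2$. Define

$$\omega_u=\frac{K'X_u+wA/k'}{2\kappa^2},\qquad\gamma_u=\kappa\sum_{j=0}^J\binom{1/2}{j}\omega_u^j .$$

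Each summand of $\omega_u$ is $\mathcal{O}(Z^{81}\kappa^2)=\mathcal{O}(\kappa)$. Hence

$$\gamma_u^2=\kappa^2(1+\omega_u)+\mathcal{O}(\kappa^{J+3}).$$

On expanding, $\gamma_u$ is a sum of constantly many terms of size $\mathcal{O}(\kappa)$, each depending on at most $J$ blocks of $u$. Each term is short, since a product of at most $J$ of our primes is at most $M$. Likewise, $wX_u$ is a sum of short functions of size $\mathcal{O}(\kappa)$, each with a prime modulus.

On an edge from a carrier $u$ to a hub $v$ we have $t_u-t_v=t_u$. So Lemma 6 lets each carrier $u$ make the following transfers:

- the moment $(wX_u,0)$ to every hub of the bank;
- the moments $(0,\gamma_u\mathbf e)$ and $(0,-\gamma_u\mathbf e)$ to the two hubs of its slot, where $\mathbf e\in F$ is the unit vector of the slot.

The net effect on every carrier is exactly zero. Transfers of the second kind cancel within a pair, and those of the first kind cancel between the two banks with the same $i$ and $l$.

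In a good state, each hub of the bank now has weight $w(1+X)$. Its old vector $\sigma_v$ lies in $E$, and it receives vectors along distinct coordinate directions of $F$. The gain of the bank is therefore

$$\frac{K+2\sum_u\gamma_u^2}{w(1+X)}=\frac{K'(1+X)+wA}{w(1+X)}+\mathcal{O}(\kappa^{J+3})=\frac{K'}w+\frac A{1+X}+\mathcal{O}(\kappa^{J+3}).$$

Sum over the banks and apply (7) with $x=\theta Y_i$. A good state has gain

$$\Gamma_1-e!\,\theta^{e+1}P(x(t))+\mathcal{O}(\theta^{e+2}Z^{e+1}+\kappa^{4e+5}),$$

where $\Gamma_1=\Gamma_0+4Rek'\kappa^2/w+\theta\sum_i\varsigma_i$. The error term is $o(\theta^{e+1})$.

Finally, these transfers change the gain of any partition by $\mathcal{O}(Z^7\kappa)=o(\tau)$. By Lemma 7, the maximum is still attained at a good state. □

### 3.5 The Reduction

*Proof of Theorem 1.* Take $c_0$ from Proposition 1. Put $\eta=\delta/(4e+365)$ and take $R$ from Lemma 4. Put $g=\lceil1/\delta\rceil$ and $J=4e+2$. None of these depends on $d$ or $k$.

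Given $d$ and $k$, let $m=d-4$. Let $k'$ be the largest multiple of $g$ not exceeding $(1-\delta)k$, and let $h=k-k'$. If $k_0$ is large enough, then for all $d,k\ge k_0$,

$$m\ge\max\{(1-\delta)d,\ g/\delta\},\qquad k''\ge\max\{(1-3\delta)k,\ g/\eta\},\qquad h\ge4Re\lceil k'/m\rceil .$$

Now put

$$r=\lceil J(m+1)/\delta\rceil,\qquad T=k''r,\qquad V=2^{\lceil N/(Tm)\rceil},\qquad Z=2^{\lceil\eta N\rceil}.$$

Bounded values of $N$ can be handled directly, so assume that $N$ is large. Each block has at most $m\log_2V$ variables, and

$$Q=\mathcal{O}(2^{N/(k''m)}),\qquad n=\mathcal{O}(Q^{1+\delta}),\qquad Q^{mg}=\mathcal{O}(Z).$$

In particular $nM=\mathcal{O}(Q^2)=o(Z)$, as Section 3.2 requires.

**Algorithm 1.** From satisfiability to $k$-means

```
for all sparse formulas given by Proposition 1 do
    for all expressions P given by Lemma 4 do
        for all profiles of basic states do
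            build the weighted dataset of Lemma 8
            round its coordinates to multiples of θ^(e+2)
            output the question "is the maximum gain at least Γ₁ − θ^(e+1)?"
        end for
    end for
end for
```

*Correctness.* The total weight is $\mathcal{O}(Z^{40})$, so by Lemma 1 the rounding changes gains by $\mathcal{O}(Z^{46}\theta^{e+2})=o(\theta^{e+1})$. The values of $P$ are nonnegative integers, and $e!>1$. By Lemma 8, the answer is positive exactly when some good state encodes a zero of $P$. Every assignment is encoded by a basic state, and every profile of a basic state is tried. Hence some answer is positive if and only if the formula is satisfiable. Equation (1) turns each question into one about the squared error.

*Size of an instance.* Only the transfers $(wX_u,0)$ change weights. Their summands take values in $\theta\mathbb{Z}$ and have moduli among $\pi_1,\dots,\pi_r$. By (6), the weights have a common denominator of at most $Q^{m+1}/\theta$. Clearing it gives

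$$U=\mathcal{O}(Z^{40}Q^{m+1}/\theta)=\mathcal{O}(Z^{4e+365})=\mathcal{O}(2^{\delta N}).$$

Scaling space by $\theta^{-(e+2)}$ makes the coordinates integers, and we rescale the threshold accordingly. All numbers have $\mathcal{O}(N)$ bits. There are at most $n$ distinct observations, and $n^{dk}=\mathcal{O}(2^{(1+10\delta)N})$ because

$$\frac{(1+\delta)\,dk}{k''m}\le\frac{1+\delta}{1-4\delta}\le1+10\delta .$$

*Number of instances and time.* One group has $\mathcal{O}(Q^{g(g-1)})$ possible profiles. We list them, each with a witness, by trying its $Q^{m(g-1)}=\mathcal{O}(Z)$ basic choices. Combining the groups gives

$$\mathcal{O}(Q^{gk''})=\mathcal{O}(2^{gN/m})=\mathcal{O}(2^{\delta N})$$

profiles, and the witnesses provide $\Gamma_0$ and the numbers $K$. Each of the three loops thus has $\mathcal{O}(2^{\delta N})$ iterations. Evaluating (6) for all transfers takes $\mathcal{O}(Z^3)$ arithmetic operations, so an instance is built and written in time $2^{\delta N}N^{\mathcal{O}(1)}$. The total time is $\mathcal{O}(2^{5\delta N})$. □

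## 4 Optimality of the Exponent

**Theorem 2.** *Assume SETH. For every $0<\varepsilon<1$ and $c\ge1$ there is a $k_0$ such that, for all fixed $d,k\ge k_0$, no algorithm solves the $k$-means decision problem in time*

$$\mathcal{O}\big((U\lambda)^c\,n^{(1-\varepsilon)dk}\big)\tag{8}$$

*on datasets of $U$ observations in $\mathbb{Z}^d$ of which $n$ are distinct.*

*Proof.* By SETH, choose $s$ such that $s$-CNF satisfiability has no algorithm running in time $\mathcal{O}(2^{(1-\varepsilon/2)N})$. Apply Theorem 1 with a rational $\delta\le\varepsilon/(2c+28)$. An algorithm with running time (8) would answer all the resulting instances in total time

$$N^{\mathcal{O}(1)}\,2^{(3\delta+c\delta+(1-\varepsilon)(1+10\delta))N}=\mathcal{O}(2^{(1-\varepsilon/2)N}),$$

since $(c+13)\delta<\varepsilon/2$. Constructing the instances takes less time than this. We reach a contradiction. □

The bound applies in particular when multiplicities are given in binary. Together with [12], it shows that under SETH the optimal exponent of $n$ for weighted $k$-means, divided by $dk$, tends to $1$ as $\min(d,k)\to\infty$.

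A repository of optimal values, as proposed in [8], would be more useful if each value came with a proof that is much faster to check than to find. The reduction limits this as well. The randomized version of SETH makes the same assertion for bounded-error algorithms. The nondeterministic version [3] makes it for nondeterministic algorithms that recognize unsatisfiable formulas.

**Corollary 1.** *Let $0<\varepsilon<1$ and $c\ge1$. For all sufficiently large fixed $d$ and $k$, and datasets with repeated observations allowed:*

*(a) under randomized SETH, no bounded-error algorithm solves the decision problem in time (8);*

*(b) under nondeterministic SETH, no sound and complete proof system for the statement "the optimum exceeds the threshold" has proofs that can always be checked deterministically in time (8).*

*Proof.* Repeat the proof of Theorem 2. For (a), run the algorithm $\mathcal{O}(N)$ times on each instance and take the majority. For (b), recall that the reduction is deterministic and that the formula is unsatisfiable exactly when all instances are negative. It then suffices to guess and check one proof for each instance. □

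## 5 Conclusion

For datasets with multiplicities and large $d$ and $k$, SETH allows only lower-order improvements to the exponent of Voronoi enumeration.

Two cases remain outside our result. The first is that of small $d$ or small $k$: our threshold $k_0$ is large, and the planar case is known to behave differently [7]. The second is that of datasets without repetitions. Lemma 8 stores numbers much larger than $n$ in the weights of clusters, which is impossible when all weights equal one. We do not know whether the leading constant is still $1$ in that setting.

## References

1. D. Aloise, A. Deshpande, P. Hansen, and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 75:245–248, 2009.
2. W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296:625–635, 1993.
3. M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. In *ITCS*, 2016.
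4. L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16(4), 2020.
5. V. Cohen-Addad, A. de Mesmay, E. Rotenberg, and A. Roytman. The bane of low-dimensionality clustering. In *SODA*, 2018. arXiv:1711.01171.
6. V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268, 2026.
7. *Exact Euclidean k-means: faster in the plane, hard beyond it.* arXiv:2612.26377, 2026.
8. D. Gómez, C. Tîrnăucă, J. L. Balcázar, J. L. Montaña, and E. Castillo Villar. Global optimality in k-means clustering and discretization. Manuscript.
9. V. Guruswami. Constructions of codes from number fields. *IEEE Transactions on Information Theory*, 49(3):594–603, 2003.
10. R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.
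11. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.
12. M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Symposium on Computational Geometry*, pages 332–339, 1994.
13. Karthik C. S. and D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892, 2026.
14. M. Mahajan, P. Nimbhorkar, and K. Varadarajan. The planar k-means problem is NP-hard. In *WALCOM*, pages 274–285, 2009.
15. B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint, 2026. (Cited from memory; no proof here depends on it.)
16. M. A. Tsfasman and S. G. Vlăduţ. Infinite global fields and the generalized Brauer–Siegel theorem. *Moscow Mathematical Journal*, 2(2):329–402, 2002.
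17. R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. In *SODA*, 2018.
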